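# An Inertial Tseng-Type Method for Split Problems with Norm-Quasi-Nonexpansive Mappings, and the Necessity of Opial's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We approximate the generalized projection of a point onto the common solution set of a pseudomonotone variational inequality, a split common null point problem and finitely many fixed point problems in smooth, uniformly convex Banach spaces. A theorem of Jude, Ugwunnadi and Ali treats mappings that are quasi-nonexpansive for the Lyapunov functional. We also admit mappings that are quasi-nonexpansive for the norm, provided that they act on spaces satisfying Opial's condition. Strong convergence holds when the problem is consistent, the cost operator is continuous and the mappings are closed at zero. The method evaluates each mapping once per iteration, but it stores all earlier cuts and solves a subproblem that may be nonconvex. We prove that Opial's condition characterizes the spaces on which such mappings can always be admitted by a method based on point evaluations. In $L_p[0,1]$, $1<p<\infty$, $p\ne2$, every deterministic method of this kind fails already for a linear projection of norm one.

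**Keywords** Variational inequality, split common null point problem, quasi-nonexpansive mapping, Opial's condition, Banach spaces

**MSC(2010)** 47H09, 47H10, 47J25, 46B20.

## 1. Introduction

Consider a real Banach space $E$ with dual $E^*$, a nonempty closed convex set $C\subset E$ and an operator $F:E\to E^*$. The variational inequality problem asks for $z\in C$ with
$$\langle y-z,Fz\rangle\ge0\qquad\forall\,y\in C.\tag{1.1}$$
We write $VI(C,F)$ for its solution set. For monotone Lipschitz operators in Hilbert space, Tseng [20] proved weak convergence of
$$y_n=P_C(x_n-\lambda Fx_n),\qquad x_{n+1}=y_n-\lambda(Fy_n-Fx_n)\tag{1.2}$$
when $\lambda>0$ is small. Wang, Liu and Yang [21] recently analysed a self-adaptive version for uniformly continuous operators.

Given a bounded linear operator $L:E_1\to E_2$ and maximal monotone operators $A_i$ on $E_1$ and $B_i$ on $E_2$, the split common null point problem of Byrne et al. [3] is to find $z$ with
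$$0\in A_iz,\qquad 0\in B_i(Lz)\qquad\text{for all }i.\tag{1.3}$$
Takahashi [18] studied it in Banach spaces, and Promkam et al. [14] gave weakly convergent inertial methods in $p$-uniformly convex, uniformly smooth spaces.

Jude, Ugwunnadi and Ali [7, Theorem 3.1] combined (1.1) and (1.3) with fixed point constraints $z=T_iz$. Their theorem asserts that an inertial Tseng–Halpern iteration converges strongly to $\Pi_\Gamma u$, the generalized projection of an anchor $u$ onto the common solution set $\Gamma$. The spaces are 2-uniformly convex and uniformly smooth, and $F$ is pseudomonotone, Lipschitz and weakly sequentially continuous. The $T_i$ are called quasi-nonexpansive there. The proof uses their demiclosedness at zero and the inequality
$$\phi(q,Ty)\le\phi(q,y)\qquad(q\in\operatorname{Fix}T),\tag{1.4}$$
where $\phi$ is the Lyapunov functional.

The classical meaning of quasi-nonexpansiveness is
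$$\|q-Ty\|\le\|q-y\|\qquad(q\in\operatorname{Fix}T).\tag{1.5}$$
Nonexpansive mappings and resolvents of accretive operators satisfy (1.5). In Hilbert space the two conditions coincide, and nearest common fixed points can be approximated in great generality; see Madariaga [10]. In other spaces they differ, and under (1.5) the iteration of [7] can converge to the wrong point (Example 4.1).

Two approaches to nonexpansive mappings in Banach spaces are well established. Halpern's iteration [16] converges to the image of $u$ under a sunny nonexpansive retraction, which in general is not the generalized projection. Xu [23] and Matsushita and Takahashi [11] obtain the generalized and the metric projection, respectively, by using the sets
$$\overline{\operatorname{co}}\,\{z:\|z-Tz\|\le t_n\|x_n-Tx_n\|\}.\tag{1.6}$$
These sets depend on the values of $T$ throughout its domain. Two questions remain.

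1. Can $\Pi_\Gamma u$ be approximated when mappings satisfying (1.5) are added to the problem of [7], using finitely many evaluations of them per iteration?
2. On which spaces may these mappings act?

Theorem 3.1 answers the first question affirmatively when the added mappings act on smooth, uniformly convex spaces with Opial's condition, such as $\ell_p$, $1<p<\infty$. It also covers the problems of [7] under weaker assumptions and without Opial's condition. Theorem 3.2 shows that the condition is necessary: each smooth, uniformly convex space without it gives rise to split problems that defeat all deterministic methods, and all randomized methods if the space is separable. Theorem 3.3 gives a linear counterexample in $L_p[0,1]$, $p\neq2$. To our knowledge, neither the extension nor the characterization has appeared before.

Our algorithm differs from that of [7], and its steps are more expensive. It accumulates cuts as in the shrinking projection method of Takahashi, Takeuchi and Kubota [19]; see [9] for Banach spaces. The weaker continuity assumptions are a familiar benefit of that method. The new feature is that the cuts coming from (1.5) need not be convex. The cut built from Tseng's direction follows Solodov and Tseng [17], and the null point cut follows [18]. The impossibility proofs use an alternating adversary, an idea known from [2, 6].

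## 2. Preliminaries

Let $Y$ be a smooth, uniformly convex real Banach space. We use the same letter $J$ for the normalized duality mapping of every space, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$
Then
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le2\|x-y\|(\|x\|+\|y\|).\tag{2.1}$$
The function $\phi(\cdot,u)$ has a unique minimizer $\Pi_Ku$ on each nonempty closed convex set $K$ [1].

**Definition 2.1.** Let $T:Y\to Y$ have a nonempty fixed point set $\operatorname{Fix}T$. We call $T$

1. *quasi-$\phi$-nonexpansive* if (1.4) holds for all $y\in Y$;
2. *norm-quasi-nonexpansive* if (1.5) holds for all $y\in Y$;
3. *closed at zero* if $y_n\to y$ and $y_n-Ty_n\to0$ imply $Ty=y$;
4. *demiclosed at zero* if $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$ imply $Ty=y$.

Continuity and demiclosedness at zero each imply closedness at zero.

**Definition 2.2.** The space $Y$ satisfies *Opial's condition* if $z_k\rightharpoonup z$ and $y\ne z$ imply
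$$\liminf_k\|z_k-z\|<\liminf_k\|z_k-y\|.$$

Finite-dimensional spaces, Hilbert spaces and $\ell_p$, $1<p<\infty$, satisfy this condition. The space $L_p[0,1]$ fails it when $p\ne2$ [13].

An operator $F$ is *pseudomonotone on* $C$ if $\langle y-x,Fx\rangle\ge0$ implies $\langle y-x,Fy\rangle\ge0$ for $x,y\in C$. If $F$ is also continuous, Minty's lemma shows that $VI(C,F)$ is closed and convex.

Fixed point sets of norm-quasi-nonexpansive mappings are closed and convex [4]. So are those of quasi-$\phi$-nonexpansive mappings, since for them $\operatorname{Fix}T=\bigcap_y\{z:\phi(z,Ty)\le\phi(z,y)\}$.

A maximal monotone operator $B:Y\to2^{Y^*}$ has a closed graph and a closed convex null set. For $a\in Y$ and $r>0$, its metric resolvent $Q^B_ra$ is the unique point $b$ with $J(a-b)\in rBb$; see [18].

**Lemma 2.1** ([22]). *For each $\rho>0$ there is a continuous, strictly increasing function $g$ with $g(0)=0$ such that*
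$$\Big\|\frac{x+y}2\Big\|^2\le\frac12\|x\|^2+\frac12\|y\|^2-\frac14g(\|x-y\|)\qquad(\|x\|,\|y\|\le\rho).$$

**Lemma 2.2** ([8]). *If $\phi(y,y_n)\to0$, then $y_n\to y$.*

**Lemma 2.3** ([12]). *Every point in the weak closure of a bounded set $S\subset Y$ is the weak limit of a sequence in $S$. If $y_n\rightharpoonup y$ and $\|y_n\|\to\|y\|$, then $y_n\to y$.*

The last lemma is a case of Lyapunov's convexity theorem.

**Lemma 2.4** ([15, Theorem 5.5]). *Let $h_1,\dots,h_n$ be integrable on an interval $\Delta$, and let $\gamma\in(0,1)$. There is a measurable set $A\subset\Delta$ with $\int_Ah_k=\gamma\int_\Delta h_k$ for all $k$.*

## 3. Main results

We first prove convergence and then turn to the necessity of Opial's condition.

**Assumption A**

**(A1)** $E,Y_1,\dots,Y_N$ are smooth, uniformly convex real Banach spaces, and each $L_i:E\to Y_i$ is bounded and linear.

**(A2)** $C\subset E$ is nonempty, closed and convex. The operator $F:E\to E^*$ is continuous, and it is pseudomonotone on $C$.

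**(A3)** The set $\{1,\dots,N\}$ is partitioned into three possibly empty parts.

- For $i\in I_1$, $K_i=B_i^{-1}0$, where $B_i:Y_i\to2^{Y_i^*}$ is maximal monotone.
- For $i\in I_2$, $K_i=\operatorname{Fix}T_i$, where $T_i:Y_i\to Y_i$ is quasi-$\phi$-nonexpansive and closed at zero.
- For $i\in I_3$, $K_i=\operatorname{Fix}T_i$, where $T_i:Y_i\to Y_i$ is norm-quasi-nonexpansive and closed at zero, and $Y_i$ satisfies Opial's condition.

**(A4)** The set $\Gamma=\{z\in VI(C,F):L_iz\in K_i\text{ for all }i\}$ is nonempty.

By Section 2, $\Gamma$ is closed and convex.

**Condition B**

**(B1)** $\{\theta_n\}\subset\mathbb R$ is bounded.

**(B2)** $\varepsilon_n\ge0$, $\varepsilon_n\to0$, and $\inf_nr_{i,n}>0$ for $i\in I_1$.

**Algorithm 3.1**

**Initialization:** Choose $u,x_0,x_1\in E$, $\lambda_1>0$ and $\mu\in(0,1)$. Put $\Omega_0=E$ and $n=1$.

**Step 1:** Put $u_n=x_n+\theta_n(x_n-x_{n-1})$.

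**Step 2:** Compute
$$y_n=\operatorname*{argmin}_{y\in C}\Big\{\lambda_n\langle y,Fu_n\rangle+\tfrac12\|y-u_n\|^2\Big\},\qquad d_n=J(u_n-y_n)-\lambda_n(Fu_n-Fy_n).$$
Put $H_{0,n}=\{z:\langle z-y_n,d_n\rangle\le0\}$ and
$$\lambda_{n+1}=\begin{cases}\min\Big\{\lambda_n,\dfrac{\mu\|u_n-y_n\|}{\|Fu_n-Fy_n\|}\Big\},&Fu_n\ne Fy_n,\\ \lambda_n,&\text{otherwise.}\end{cases}\tag{3.1}$$

**Step 3:** With $b_{i,n}=Q^{B_i}_{r_{i,n}}L_iu_n$ for $i\in I_1$, define
$$H_{i,n}=\begin{cases}\{z:\langle L_iz-b_{i,n},J(L_iu_n-b_{i,n})\rangle\le0\},&i\in I_1,\\ \{z:\phi(L_iz,T_iL_iu_n)\le\phi(L_iz,L_iu_n)\},&i\in I_2,\\ \{z:\|L_iz-T_iL_ix_n\|\le\|L_iz-L_ix_n\|\},&i\in I_3.\end{cases}$$
Put $\Omega_n=\Omega_{n-1}\cap\bigcap_{i=0}^NH_{i,n}$.

**Step 4:** Let $R_n$ be the least positive integer for which
$$S_n=\{z\in\Omega_n:\phi(z,u)\le R_n\}$$
is nonempty. Let $W_n$ be the weak closure of $S_n$, and let $m_n=\min_{W_n}\phi(\cdot,u)$. Choose $x_{n+1}$ with
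$$\operatorname{dist}(x_{n+1},W_n)\le\varepsilon_n,\qquad\phi(x_{n+1},u)\le m_n+\varepsilon_n.\tag{3.2}$$
Increase $n$ by one and go to Step 1.

**Remark 3.1.** In Hilbert space, $u_n-d_n$ is the Tseng update (1.2) of $u_n$. The sets $H_{i,n}$ with $i\notin I_3$ are defined by affine inequalities. Step 4 needs no further evaluation of $F$, of the resolvents or of the $T_i$.

If $I_3$ is empty, or each $Y_i$ with $i\in I_3$ is an $\ell_p$ space, then $W_n=S_n$. Step 4 is then an approximate minimization of $\phi(\cdot,u)$ over $\Omega_n$. Indeed, in $\ell_p$ the map $J_py=(|y_k|^{p-1}\operatorname{sgn}y_k)_k$ is weakly sequentially continuous. By dominated convergence, so is
$$y\mapsto\|y-s\|^p-\|y-a\|^p=p\int_0^1\langle a-s,J_p(y-a+t(a-s))\rangle\,dt,$$
and Lemma 2.3 shows that $S_n$ is weakly closed.

**Lemma 3.1.** *Under Assumption A, the algorithm is well defined, $\Gamma\subset\Omega_n$, and*
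$$m_n\le\phi(q,u)\qquad\forall\,q\in\Omega_n.\tag{3.3}$$
*Moreover, $\{R_n\}$ is eventually constant.*

**Proof.** Rule (3.1) keeps $\lambda_n$ positive. The function minimized in Step 2 is continuous, strictly convex and coercive, so $y_n$ exists and is unique. It satisfies
$$\langle y-y_n,\lambda_nFu_n-J(u_n-y_n)\rangle\ge0\qquad\forall\,y\in C.\tag{3.4}$$
Let $q\in VI(C,F)$. Pseudomonotonicity gives $\langle q-y_n,Fy_n\rangle\le0$, and together with (3.4) this yields $q\in H_{0,n}$. Monotonicity of $B_i$, (1.4) and (1.5) give, in the respective cases,
$$L_i^{-1}K_i\subset H_{i,n}\qquad(1\le i\le N).\tag{3.5}$$
Hence $\Gamma\subset\Omega_n$.

It follows that the integers $R_n$ exist and are bounded. They are nondecreasing, so they are eventually constant. The set $W_n$ is nonempty and weakly compact, so $m_n$ is attained and (3.2) can be met.

Finally, let $q\in\Omega_n$. If $\phi(q,u)\le R_n$, then $q\in W_n$. Otherwise $m_n\le R_n<\phi(q,u)$. Both cases give (3.3). □

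The next lemma is the only place where the convergence proof uses Opial's condition.

**Lemma 3.2.** *Let $Y$ be uniformly convex and satisfy Opial's condition. Let $a_n\to y$, $s_n\in Y$ and $\rho>0$. Suppose that, for each $n$, the point $y$ is the weak limit of a sequence in*
$$D_n=\{q:\|q\|\le\rho,\ \|q-s_n\|\le\|q-a_n\|\}.$$
*Then $s_n\to y$.*

**Proof.** Since each $D_n$ is nonempty, $\{s_n\}$ is bounded. There is a constant $M$ such that, for all $n$ and all $q\in D_n$,
$$\|q-s_n\|^2\le\|q-a_n\|^2\le\|q-y\|^2+M\|a_n-y\|.$$
Lemma 2.1, with one function $g$ for all $n$, gives
$$\Big\|q-\frac{s_n+y}2\Big\|^2\le\|q-y\|^2+\frac M2\|a_n-y\|-\frac14g(\|s_n-y\|).$$
Fix $n$, let $q$ run through a sequence in $D_n$ converging weakly to $y$, and take lower limits. By Opial's condition, the lower limit on the left is at least that of $\|q-y\|^2$. Therefore
$$g(\|s_n-y\|)\le2M\|a_n-y\|\to0.\qquad\square$$

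**Theorem 3.1.** *Under Assumption A and Condition B, every sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to $\Pi_\Gamma u$.*

**Proof.** Choose $n_0$ and $R$ with $R_n=R$ for $n\ge n_0$. From $n_0$ on, the sets $W_n$ decrease and $m_n$ increases to a limit $m\le R$. By (2.1) and (3.2), $\{x_n\}$ is bounded.

*Weak cluster points are strong cluster points.* Let $x_{n_j}\rightharpoonup z$. The first condition in (3.2) gives $z\in W_n$ for every $n\ge n_0$. Hence
$$m\le\phi(z,u)\le\liminf_j\phi(x_{n_j},u)\le\limsup_j\phi(x_{n_j},u)\le m.$$
Thus $\phi(z,u)=m$ and $\|x_{n_j}\|\to\|z\|$. Lemma 2.3 gives $x_{n_j}\to z$.

*The constraints in $I_3$ hold at $z$.* Fix $i\in I_3$. For $n_j\ge n_0$, the point $z$ is the weak limit of a sequence in $S_{n_j}\subset H_{i,n_j}$. All the sets $L_iS_{n_j}$ lie in one ball. We may therefore apply Lemma 3.2 with
$$y=L_iz,\qquad a_j=L_ix_{n_j},\qquad s_j=T_ia_j.$$
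It gives $T_ia_j\to L_iz$. Since $T_i$ is closed at zero, $L_iz\in K_i$.

*The whole sequence converges.* The set
$$\Omega=\bigcap_{i\in I_3}L_i^{-1}K_i\ \cap\bigcap_{n\ge1}\ \bigcap_{i\in\{0\}\cup I_1\cup I_2}H_{i,n}$$
is closed and convex, and $\Gamma\subset\Omega\subset\Omega_n$ for all $n$ by Lemma 3.1 and (3.5). The cuts in its definition are weakly closed, so $z\in\Omega$. By (3.3), $\phi(z,u)=m\le\phi(q,u)$ for all $q\in\Omega$. Thus every weak cluster point equals $\Pi_\Omega u$, and
$$x_n\to z=\Pi_\Omega u.$$
By (B1), also $u_n\to z$. Since $\Gamma\subset\Omega$, it remains to prove $z\in\Gamma$.

*The constraints in $I_1$ and $I_2$.* For $i\in I_1$, the relation $z\in H_{i,n}$ gives
$$\|L_iu_n-b_{i,n}\|^2\le\langle L_iu_n-L_iz,J(L_iu_n-b_{i,n})\rangle.$$
Hence $\|L_iu_n-b_{i,n}\|\le\|L_iu_n-L_iz\|\to0$. The points $\big(b_{i,n},J(L_iu_n-b_{i,n})/r_{i,n}\big)$ of the graph of $B_i$ converge to $(L_iz,0)$, so $L_iz\in K_i$.

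For $i\in I_2$, (2.1) gives
$$\phi(L_iz,T_iL_iu_n)\le\phi(L_iz,L_iu_n)\to0.$$
Lemma 2.2 and closedness at zero yield $L_iz\in K_i$.

*The variational inequality.* We claim that, along a subsequence,
$$\|u_n-y_n\|/\lambda_n\to0.\tag{3.6}$$
As in [21], we distinguish two cases according to the limit of the step sizes.

**Case I.** Suppose $\lim_n\lambda_n>0$. Fix $\nu\in(\mu,1)$. Since $\lambda_n/\lambda_{n+1}\to1$, rule (3.1) gives $\lambda_n\|Fu_n-Fy_n\|\le\nu\|u_n-y_n\|$ for large $n$. Using $z\in H_{0,n}$, we obtain
$$(1-\nu)\|u_n-y_n\|^2\le\langle u_n-y_n,d_n\rangle\le\langle u_n-z,d_n\rangle\le(1+\nu)\|u_n-z\|\,\|u_n-y_n\|.$$
This proves (3.6).

**Case II.** Suppose $\lambda_n\to0$. Let $c$ be the point of $C$ nearest to $z$ in norm. The definition of $y_n$ gives
$$\|y_n-u_n\|^2\le\|c-u_n\|^2+2\lambda_n\|Fu_n\|\,\|c-y_n\|.$$
Since $Fu_n\to Fz$, the sequence $\{y_n\}$ is bounded and $\limsup_n\|y_n-z\|\le\|c-z\|$. Uniform convexity implies $y_n\to c$, so $Fu_n-Fy_n\to Fz-Fc$.

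There are infinitely many $n$ with $\lambda_{n+1}<\lambda_n$. For these $n$,
$$\mu\|u_n-y_n\|<\lambda_n\|Fu_n-Fy_n\|.$$
Passing to the limit shows that $z=c$. Consequently $Fu_n-Fy_n\to0$, and the same inequality gives (3.6).

Along the subsequence in (3.6) we have $y_n\to z$, so $z\in C$. Divide (3.4) by $\lambda_n$ and pass to the limit. This gives $\langle y-z,Fz\rangle\ge0$ for all $y\in C$. Hence $z\in\Gamma$ and $z=\Pi_\Gamma u$. □

**Corollary 3.1.** *Let $E_1,E_2$ be smooth and uniformly convex, let $L,A_i,B_i$ be as in (1.3) with finitely many indices, and let (A2) hold in $E_1$. Let $T_1,\dots,T_M:E_1\to E_1$ be closed at zero. Suppose that either all $T_i$ are quasi-$\phi$-nonexpansive, or $E_1$ satisfies Opial's condition and each $T_i$ satisfies (1.4) or (1.5). If the common solution set $\Gamma$ is nonempty, then under Condition B, Algorithm 3.1 converges strongly to $\Pi_\Gamma u$.*

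**Proof.** In Theorem 3.1, use the identity as the linear operator for each $A_i$ and $T_i$, and use $L$ for each $B_i$. □

The first alternative contains the problem class of [7]. It needs no 2-uniform convexity, uniform smoothness, Lipschitz continuity, weak continuity or demiclosedness. The second alternative is the extension asked for in Question 1.

**Corollary 3.2.** *Theorem 3.1 also applies to constraints $0\in M_i(L_iz)$, where $M_i$ is an $m$-accretive operator on a smooth, uniformly convex space with Opial's condition.*

**Proof.** The resolvent $T_i=(I+M_i)^{-1}$ is nonexpansive and $\operatorname{Fix}T_i=M_i^{-1}0$. Place $i$ in $I_3$. □

We now address Question 2. It suffices to consider $F=0$ and one mapping, so that the solution set is
$$\Gamma(T)=\{z\in C:Lz\in\operatorname{Fix}T\}.$$

**Definition 3.1.** A *deterministic method* has complete knowledge of $E,Y,C,L$ and $u$. At step $n$ it chooses a query $y_n\in Y$, receives $Ty_n$, and returns an output $x_n\in E$. Its choices are arbitrary functions of the values received so far. A *randomized method*, considered for separable spaces, makes these choices as jointly measurable functions of those values and a random seed.

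There is no restriction on memory or computation. Finitely many evaluations per iteration are covered by repeating the latest output between evaluations.

**Theorem 3.2.** *For a smooth, uniformly convex real Banach space $Y$, the following are equivalent.*

*(a) $Y$ satisfies Opial's condition.*

*(b) For every smooth, uniformly convex $E$, every nonempty closed convex $C\subset E$, every bounded linear $L:E\to Y$ and every $u\in E$, some deterministic method converges strongly to $\Pi_{\Gamma(T)}u$ for all norm-quasi-nonexpansive $T:Y\to Y$ that are demiclosed at zero and have $\Gamma(T)\ne\emptyset$.*

*If (a) fails, there are such data with $E=\mathbb R\oplus_2Y$ for which no deterministic method converges even weakly to $\Pi_{\Gamma(T)}u$ for all these $T$. If $Y$ is also separable, no randomized method does so almost surely.*

**Proof.** Theorem 3.1 shows that (a) implies (b). Assume that (a) fails, so that $Y$ is infinite dimensional.

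*Part 1: directions that earlier queries cannot exclude.* There are $z_k\rightharpoonup z$ and $y_0\ne z$ such that, after passing to a subsequence,
$$\lim_k\|z_k-y_0\|\le\liminf_k\|z_k-z\|.$$
Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The function $\tau(y)=\lim_{\mathcal U}\|z_k-y\|^2$ is continuous and coercive, and it is strictly convex by Lemma 2.1. It has a unique minimizer $w$, an asymptotic center in the sense of Edelstein [5]. Since $\tau(y_0)\le\tau(z)$, we have $w\ne z$. Put $v_k=z_k-w$, so that $v_k\rightharpoonup z-w\ne0$.

Choose a bounded linear surjection $G:Y\to\mathbb R^3$ with $G(z-w)=e:=(1,0,0)$, and a linear right inverse $G^+$. Add to $v_k$ the vector $G^+(e-Gv_k)$, which tends to zero in norm. We then have $Gv_k=e$ and $\|v_k\|\le V$ for some $V$, and
$$\lim_{\mathcal U}\|\delta v_k\|<\lim_{\mathcal U}\|y-\delta v_k\|\qquad(y\ne0,\ \delta>0).\tag{3.7}$$

*Part 2: the data.* Enumerate the rationals of $[0,1]$ without repetition as $\{\sigma_m\}$. Put
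$$\pi(\sigma)=(\sigma,\sigma,\sigma^2),\qquad q_m=\pi(\sigma_m)-e/m.$$
The set
$$D_0=\big(\{0,1\}\times\pi([0,1])\big)\cup\{(0,q_m):m\ge1\}\subset\mathbb R^4$$
is compact, and hence so is its convex hull $D$. We claim that
$$\{t:(t,\pi(\sigma))\in D\}=[0,1]\quad(0\le\sigma\le1),\qquad\{t:(t,q_m)\in D\}=\{0\}.\tag{3.8}$$
The first equality is immediate. For the second, consider the affine function
$$(t,a_1,a_2,a_3)\mapsto a_3-2\sigma_ma_2+\sigma_m^2.$$
It vanishes at $(t,q_m)$ and is nonnegative on $D_0$. Its only zeros in $D_0$ are $(0,\pi(\sigma_m))$, $(1,\pi(\sigma_m))$ and $(0,q_m)$. So a point $(t,q_m)\in D$ is a convex combination of these three. Comparing the coordinates $a_1$ shows that the last point has weight one.

Take
$$E=\mathbb R\oplus_2Y,\qquad L(t,y)=y,\qquad u=(1,0),\qquad C=\{(t,y):(t,Gy)\in D\}.$$
Then $\phi((t,y),u)=(t-1)^2+\|y\|^2$. If $\operatorname{Fix}T=\{c\}$, (3.8) gives
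$$\Pi_{\Gamma(T)}u=\begin{cases}(1,c),&Gc\in\pi([0,1]),\\(0,c),&Gc=q_m\text{ for some }m.\end{cases}\tag{3.9}$$

*Part 3: answering the queries.* Fix a method, and let $t_n$ be the first coordinate of its $n$th output. We regard a deterministic method as having a seed with one possible value.

We construct nonempty compact sets $Z_n\subset Y$ and points $c_n\notin Z_n$. At step $n$ we declare
$$T=c_n\quad\text{on }Z_n\setminus(Z_1\cup\dots\cup Z_{n-1}).$$
Let $\mathcal A_n$ be the event that $y_j\in Z_j$ for all $j\le n$. On $\mathcal A_n$, both $t_n$ and $y_{n+1}$ are determined by the seed and the declarations already made.

Say that a point $x$ *fits step $n$* if
$$\|x-c_n\|<\operatorname{dist}(x,Z_n).$$
This is an open condition, and $c_n$ satisfies it. We maintain an open ball $O$, with center $c$, whose points fit all completed steps. Initially $O$ is the open unit ball. To *shrink* a ball around one of its points means to replace it by an open ball centered at that point, with at most half the radius and with closure inside the old ball.

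At step $n$, choose $c_n\in O$ with
$$Gc_n=Gc,\qquad\mathbb P(\mathcal A_{n-1},\ y_n=c_n)=0.$$
This is possible because $\ker G\ne\{0\}$ and only countably many points have positive probability. Next choose a nonempty compact set $Z_n\not\ni c_n$ with
$$\mathbb P(\mathcal A_{n-1},\ y_n\notin Z_n)\le2^{-n}/10.\tag{3.10}$$
For a deterministic method take $Z_n=\{y_n\}$. For a randomized method use the inner regularity of finite Borel measures on a separable Banach space. Shrink $O$ around $c_n$ so that all its points fit step $n$, and put
$$P_n=\mathbb P(\mathcal A_n,\ t_n>1/2).$$

We group the steps into alternating upper and lower stages, starting with an upper stage.

During an *upper stage*, $Gc\in\pi([0,1])$. The stage ends after its first step with $P_n>4/5$. Let $O^*$ be the ball at that moment.

To begin the following *lower stage*, choose $m$ so that the closed ball of radius $(V+1)/m$ around
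$$c'=c+G^+(q_m-Gc)$$
lies in $O^*$. This is possible because a subsequence of $\{q_m\}$ converges to $Gc$. Put $\delta=1/m$, and replace $O$ by the open ball of radius $\delta$ around $c'$. Throughout this stage, $Gc=q_m$.

At each step $n$ of the lower stage, shrink $O$ far enough that also
$$\lim_{\mathcal U}\|x+\delta v_k-c_n\|<\lim_{\mathcal U}\operatorname{dist}(x+\delta v_k,Z_n)\qquad\forall\,x\in O.\tag{3.11}$$
Both sides are 1-Lipschitz in $x$, so it suffices to check the inequality at $x=c_n$. Choose points of $Z_n$ nearest to $c_n+\delta v_k$. By compactness they have a $\mathcal U$-limit $y\in Z_n$. The right side then equals $\lim_{\mathcal U}\|y-c_n-\delta v_k\|$, and (3.7) applies because $y\ne c_n$.

The lower stage ends after its first step with $P_n<1/5$. At that moment, (3.11) provides an index $k$ such that $c+\delta v_k$ fits all of the finitely many steps of this stage. This point lies in $O^*$, so it fits all earlier steps too. Moreover,
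$$G(c+\delta v_k)=q_m+e/m=\pi(\sigma_m).$$
Obtain the new ball $O$ by shrinking $O^*$ around this point so that all its points fit all completed steps. Then start the next upper stage.

*Part 4: the resulting mapping.* If some stage never ends, its balls are nested and their radii tend to zero. If every stage ends, the same holds for the balls $O^*$, each of which contains all later points $c_n$. In both cases $c_n$ converges to a point $c_\infty$ that fits every step.

Complete the definition of $T$ by putting $T=c_\infty$ outside $\bigcup_nZ_n$. Then $T$ is Borel measurable. Since $c_\infty$ fits every step, it belongs to no $Z_n$, and
$$\operatorname{Fix}T=\{c_\infty\},\qquad\|Ty-c_\infty\|\le\|y-c_\infty\|\quad(y\in Y).$$

Suppose that $a_j-Ta_j\to0$. Because $\operatorname{dist}(c_n,Z_n)>0$, each set $Z_n\setminus(Z_1\cup\dots\cup Z_{n-1})$ contains $a_j$ for only finitely many $j$. Hence $Ta_j\to c_\infty$, and so $a_j\to c_\infty$. In particular, $T$ is demiclosed at zero.

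Now run the method on $T$. By (3.10),
$$P_n\le\mathbb P(t_n>1/2)\le P_n+1/10.$$
There are three possibilities.

- An upper stage never ends. Then $Gc_\infty\in\pi([0,1])$, while $\mathbb P(t_n>1/2)\le9/10$ for all large $n$.
- A lower stage never ends. Then $Gc_\infty=q_m$ for some $m$, while $\mathbb P(t_n>1/2)\ge1/5$ for all large $n$.
- Every stage ends. Then $Gc_\infty\in\pi([0,1])$, while $\mathbb P(t_n>1/2)<3/10$ infinitely often.

In each case $\Gamma(T)\ne\emptyset$, and by (3.9) the numbers $t_n$ fail to converge in probability to the first coordinate of $\Pi_{\Gamma(T)}u$. □

The mapping just constructed may be discontinuous. In $L_p$ the failure occurs for linear mappings on $E$ itself. The proof uses two-valued functions of the kind in Opial's example [13].

**Theorem 3.3.** *Let $E=Y=L_p[0,1]$ with $1<p<\infty$ and $p\ne2$. Let $L=I$ and $u\equiv1$. There is a closed subspace $C$ with the following property: for every deterministic method, there is a linear projection $T$ of norm one for which the outputs do not converge weakly to $\Pi_{\Gamma(T)}u$.*

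**Proof.** Put $\Delta_j=(2^{-j},2^{1-j}]$ for $j\ge1$. Let $C$ consist of the functions whose mean value over $\Delta_j$ does not depend on $j$. Set
$$\gamma=\frac1{1+2^{p-1}},\qquad\beta=3\gamma-1\ne0.\tag{3.12}$$
Given $A_j\subset\Delta_j$ with $|A_j|=\gamma|\Delta_j|$, let $v_j$ equal $2$ on $A_j$, $-1$ on $\Delta_j\setminus A_j$ and $0$ elsewhere. Its mean over $\Delta_j$ is $\beta$, and
$$f_j:=|v_j|^{p-1}\operatorname{sgn}v_j=\gamma^{-1}\mathbf 1_{A_j}-\mathbf 1_{\Delta_j}.$$
Define
$$P_jx=\frac{\int xf_j}{\int v_jf_j}\,v_j.$$
Hölder's inequality gives $\|P_jx\|\le\|x\mathbf 1_{\Delta_j}\|$. Thus $T=\sum_{j\in\mathcal J}P_j$ is a projection of norm one for every nonempty $\mathcal J\subset\mathbb N$. Its fixed points are the functions in $L_p$ that are multiples of $v_j$ on $\Delta_j$ for $j\in\mathcal J$ and vanish elsewhere.

If $\mathcal J$ is finite, then $\Gamma(T)=\{0\}$ because $\beta\ne0$. If $\mathcal J=\mathbb N$, then $\Gamma(T)=\mathbb Rv$ with $v=\sum_jv_j$. In that case $\Pi_{\Gamma(T)}u=\beta v/\|v\|^2$, and its integral is
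$$3\eta:=\beta^2(2^p\gamma+1-\gamma)^{-2/p}>0.$$
This number does not depend on the sets $A_j$.

We build $T$ while the method runs, alternating between growing and idle stages and starting with a growing stage.

Before each step of a growing stage, add the least unused index $j$ to $\mathcal J$. Apply Lemma 2.4 to the constant function and all previous queries. This gives a set $A_j$ of the required measure for which $P_j$ annihilates those queries. The stage ends when an output has integral greater than $2\eta$.

During an idle stage no index is added. It ends when an output has integral less than $\eta$.

Answer each query with the current sum of the $P_j$. Later summands annihilate that query, so the answer agrees with the final operator $T$.

If a growing stage never ends, then $\mathcal J=\mathbb N$ and the integrals of the outputs are eventually at most $2\eta$. If an idle stage never ends, then $\mathcal J$ is finite and the integrals are eventually at least $\eta$. If all stages end, the integrals oscillate. Weak convergence to $\Pi_{\Gamma(T)}u$ fails in each case. □

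**Remark 3.2.** For $1<p<2$, the space $L_p[0,1]$ is 2-uniformly convex and uniformly smooth. Hence, in the full class of spaces of [7], (1.4) cannot be replaced by (1.5) for any deterministic method based on evaluations of $T$. This does not contradict [11, 23], because the sets (1.6) use infinitely many values of $T$.

## 4. Illustration

Both examples are worked out exactly; no computer experiment is involved.

**Example 4.1.** The iteration of [7] can miss $\Pi_\Gamma u$ under (1.5) even in the plane. Let $E_1=E_2=\mathbb R^2$ with the $\ell_{3/2}$ norm. Take $C=E_1$, $L=I$, $F=0$, $A_1=B_1=0$, and
$$v=(4,1),\qquad T(a,b)=\frac{2a+b}9\,v,\qquad u=x_0=x_1=(1,-2).$$
By Hölder's inequality, $T$ is a projection of norm one. Thus $\Gamma=\mathbb Rv$ and
$$\Pi_\Gamma u=\frac{\langle v,Ju\rangle}{\|v\|^2}\,v=\frac{(4-\sqrt2)(1+2\sqrt2)^{1/3}}{9^{4/3}}\,v\ne0.$$
With zero inertia and equal weights, the algorithm of [7] becomes
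$$Jx_{n+1}=\alpha_nJu+\tfrac12(1-\alpha_n)(Jx_n+JTx_n),\qquad\alpha_n\to0.$$
Since $Tu=0$, we get $x_n=c_nu$ with $c_{n+1}=\alpha_n+\frac12(1-\alpha_n)c_n$. Hence $x_n\to0$. Algorithm 3.1 converges to $\Pi_\Gamma u$ by Corollary 3.1.

**Example 4.2.** Under (1.5), no bound on the number of evaluations can be independent of the dimension, even if only a small residual is required. Let $1<p<\infty$ and $p\ne2$. Give $\mathbb R^d$ the norm $(d^{-1}\sum_k|x_k|^p)^{1/p}$, write $\bar x$ for the mean of the coordinates, and put $C=\{x:\bar x=1\}$.

Take $\gamma,\beta$ from (3.12). Consider a deterministic method making $n$ evaluations, where $n+2\le|\beta|d/6$. Answer its queries $y_1,\dots,y_n$ by $0$, and let $x$ be its output. The polytope
$$\Big\{a\in[0,1]^d:\sum_k(a_k-\gamma)h_k=0\ \text{ for }h=\mathbf 1,y_1,\dots,y_n,x\Big\}$$
is nonempty. A vertex $a$ of it has at most $n+2$ coordinates outside $\{0,1\}$. Put
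$$f_k=a_k/\gamma-1,\qquad v_k=|f_k|^{1/(p-1)}\operatorname{sgn}f_k\in[-1,2].$$
Then $v_k=3a_k-1$ whenever $a_k\in\{0,1\}$, so
$$|\bar v-\beta|\le3(n+2)/d\le|\beta|/2.$$
The norm-one projection $Th=(\sum_kh_kf_k)\,v/\sum_kv_kf_k$ agrees with all the answers, and $Tx=0$. The problem has the solution $v/\bar v$, of norm at most $4/|\beta|$. Nevertheless,
$$\|x-Tx\|+\operatorname{dist}(x,C)\ge|\bar x|+|1-\bar x|\ge1.$$

## 5. Conclusion

In smooth, uniformly convex spaces, the consistent split problem of [7] remains solvable by a strongly convergent method when $F$ is continuous and pseudomonotone and the mappings are closed at zero. Norm-quasi-nonexpansive mappings and $m$-accretive operators can be added when they act on spaces with Opial's condition. Theorem 3.2 shows that this condition is exact for methods that use point evaluations.

The method stores all cuts and may require nonconvex minimization, and we claim no rate of convergence. We also leave open whether the failure in Theorem 3.2 occurs with $E=Y$ and $L=I$ for every $Y$ without Opial's condition. Theorem 3.3 settles this for deterministic methods in $L_p[0,1]$.
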